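# Deterministic Condition Estimation in Real Arithmetic Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In the hard case, a trust region method for a quadratic penalty function completes its step with a condition estimator. The usual estimators are deterministic, take $O(n^2)$ operations, and do not guarantee the right order of magnitude. We determine the price of such a guarantee in exact real arithmetic with square roots and branching, where cost is the worst-case number of operations over all inputs of order $n$. Let $\omega$ be the exponent of matrix multiplication.

A deterministic algorithm that estimates the condition number $\kappa$ of every triangular matrix, to within any factor depending only on $n$, needs $\Omega(n^\omega)$ operations. This remains true if it only has to check a certificate. Returning a number between $\kappa^\theta$ and $\kappa$, up to such a factor, needs $\Omega(n^2+\theta^{\omega-1}n^\omega)$ operations, and this bound is attained with any larger exponent in place of $\omega$. Up to $O(n^2)$ operations, the same trade-off governs the approximate eigenvector of the hard case for problems with $n/2$ well conditioned constraints, even when bounded factors of the extended matrix are supplied. Testing deterministically whether a matrix product is zero also needs $\Omega(n^\omega)$ operations. These results prove the real arithmetic forms of conjectures of Demmel and of Demmel, Diament and Malajovich. We make no claim about bit complexity.

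## I. Introduction.

A trust region step for a quadratic penalty function solves

$$
\text{minimize } g^Ts+\tfrac12 s^THs\quad\text{subject to }\|s\|\le\Delta,\qquad H=B+\frac1\mu AA^T, \tag{1.1}
$$

where $B$ is symmetric of order $n$, $A$ is $n\times t$ with $1\le t\le n$, and $\mu>0$. Coleman and Hempel [1987] adapted the method of Moré and Sorensen [1983] so that $H$ need not be formed. Following Gould [1986], for each trial shift $\alpha$ they factor the extended matrix

$$
X=\begin{pmatrix}B+\alpha I&A\\A^T&-\mu I\end{pmatrix}=MDM^T. \tag{1.2}
$$

We take $M$ to be a row permutation of a lower triangular matrix, and $D$ to be block diagonal with blocks of order at most two.

Suppose that $H_\alpha=H+\alpha I$ is positive definite, with least eigenvalue $\lambda$. In the hard case the step must be completed by a vector $z$ whose Rayleigh quotient $z^TH_\alpha z/z^Tz$ is small. Coleman and Hempel obtain $z$ from a deterministic $O(n^2)$ estimator of the kind introduced by Cline, Moler, Stewart and Wilkinson [1979]. They prove that the quotient tends to zero with $\lambda$, but give no rate. The rate matters. If the quotient is only known to be $O(\lambda^\theta)$, then termination is assured only after $\alpha$ has been found to about $1/\theta$ times as many digits as are wanted in the optimal value.

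Behind this lies a general question: how much must a deterministic condition estimator cost if it is never badly wrong? We count exact operations on real numbers, in the worst case over all inputs of a given order. Definition(2.1) gives the details. Write $\sigma(T)$ for the least singular value of $T$, and $\kappa(T)=\|T\|/\sigma(T)$. Let $\omega$ be the exponent of matrix multiplication.

**Definition(1.3):** Let $0<\theta\le1$. A *condition estimator of exponent $\theta$* returns, for every nonsingular lower triangular $T$ of order $n$, a number $\hat\kappa$ with
$$\kappa(T)^\theta/K\le\hat\kappa\le K\kappa(T).$$
The finite constant $K$ may depend on $n$ and $\theta$ in any way.

**Theorem(1.4):** There is an absolute constant $c>0$ such that, for $n\ge3$ and $0<\theta\le1$, every deterministic condition estimator of exponent $\theta$ has cost at least
$$c\,(n^2+\theta^{\omega-1}n^\omega).$$
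The bound also holds for algorithms with certificates. Conversely, for every fixed $\omega'>\omega$ there is a deterministic estimator of exponent $\theta$ with $K=4\sqrt n$ and cost $O(n^2+\theta^{\omega'-1}n^{\omega'})$.

Thus a deterministic $O(n^2)$ estimator that is always correct to within a factor $2^{2^n}$ would prove $\omega=2$. So would one that always reports at least one percent of the digits of $\kappa$.

In the trust region method the estimator sees both $X$ and its factors. This extra information does not help.

**Definition(1.5):** Let $\beta\ge1$. The data (1.2) are *$\beta$-admissible* if $H_\alpha$ is positive definite, $\|M\|\le\beta$, $\|D\|\le\beta$ and $\sigma(A)\ge1/\beta$. An *eigenvector estimator of exponent $\theta$* receives $X$, $M$ (with its permutation) and $D$. For some constants $K,\lambda_0>0$ it returns $z\ne0$ with
$$z^TH_\alpha z/z^Tz\le K\lambda^\theta$$
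whenever the data are $\beta$-admissible and $\lambda\le\lambda_0$.

**Theorem(1.6):** Let $0<\theta\le1$.

(i) Let $n=2t$ and $\beta\ge3$. Every deterministic eigenvector estimator of exponent $\theta$ has cost at least $c\,\theta^{\omega-1}n^\omega-c'n^2$, where $c,c'>0$ are absolute constants. This holds even if it need only work for one fixed $\mu\in(0,1]$.

(ii) For all $1\le t\le n$, $\beta\ge1$ and fixed $\omega'>\omega$, there is a deterministic eigenvector estimator of exponent $\theta$ with cost $O(n^2+\theta^{\omega'-1}n^{\omega'})$. Its constants $K$ and $\lambda_0$ do not depend on $\mu$.

The argument also settles the cost of checking a product or a step.

**Theorem(1.7):** There are absolute constants $c,c'>0$ for which the following hold for real matrices of order $n\ge3$, for deterministic algorithms with or without certificates.

(i) Verifying $PQ=C$, or verifying $PQ=0$, has cost at least $cn^\omega$.

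(ii) Given $H$, $g$, $\Delta$ and $s$, verifying that $s$ is a global solution of the trust region problem has cost at least $cn^\omega-c'n^2$.

Counterexamples to particular estimators have long been known; see Cline and Rew [1983]. Demmel [1992] conjectured that a guaranteed estimate is as expensive as the inverse. The closest earlier work is that of Demmel, Diament and Malajovich [2001]. Under technical assumptions, and in models where the entries have finite length, they showed that estimation is at least as hard as testing $PQ=0$. They left as a conjecture that this test is as hard as multiplication. Theorems (1.4) and (1.7) prove both conjectures in real arithmetic, in the sense that the exponents are equal.

Each restriction on the model has a purpose. With a random vector, $O(n^2)$ operations suffice to estimate $\kappa$ (Dixon [1983]) and to check a product (Freivalds [1979]). Integer products can be checked deterministically with $O(n^2)$ operations on very long numbers (Korec and Wiedermann [2014]). For the corresponding question on a word RAM, which we do not address, see Künnemann [2018].

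Lower bounds in terms of $\omega$ for other problems go back to Baur and Strassen [1983], Lickteig [1990], and Bürgisser, Karpinski and Lickteig [1991]. Bürgisser [2004] used a perturbation to handle tests that vanish to high order on a hypersurface. Andrews [2022] showed that every nonzero polynomial in the ideal of $r\times r$ minors is as hard, in the approximative sense, as a matrix product of order proportional to $r$. In our problem many cheap polynomials vanish when $PQ=C$, so the tests made by an algorithm have to be treated together.

We regard those tests as the constraints of an optimization problem, and read off a matrix multiplication algorithm from the third derivative of its optimal value. The constraint gradients may be rank deficient, so Lagrange multipliers need not exist. A quadratic penalty function removes this difficulty.

Section 2 proves the lower bounds for estimators from one main lemma, whose proof occupies Appendix A. Section 3 gives the matching algorithms, and Section 4 proves Theorem(1.7).

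## II. Structure of the problem.

We begin by turning a run of an algorithm into a system of equations.

**Definition(2.1):** For inputs of a fixed size, an *algorithm* is a finite computation tree. Each internal node forms a sum, difference, product, quotient or square root, or branches on a sign. Its operands are inputs, earlier results or arbitrary real constants. Each leaf either rejects, or accepts and returns some of these quantities. A run that attempts an undefined operation is rejected. The *cost* is the depth of the tree.

An algorithm *with certificates* has finitely many additional real inputs. It solves a problem if, for each permitted input, some certificate is accepted and every accepted run returns a valid answer. It *verifies* a property if the inputs having an accepted certificate are exactly those with the property.

A deterministic algorithm is the special case with no additional inputs. All lower bounds below are proved with certificates allowed.

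**Definition(2.2):** A set has a *description with $L$ products* if it is a coordinate projection of the real solution set of finitely many affine equations and at most $L$ equations $a_1a_2=a_3$, where $a_1,a_2,a_3$ are affine functions of the variables.

**Lemma(2.3):** Fix a path of length $\ell$ in an algorithm. The set of pairs (input, output) of runs along this path has a description with $2\ell$ products.

Proof: Introduce a variable for each certificate entry and each computed quantity. Sums, differences and test outcomes $a=0$ give affine equations, and a multiplication gives one product. Using new variables $w,w'$, express

- $v=a/b$ by $bw=1$ and $aw=v$;
- $v=\sqrt a$ by $v^2=a$ and $w^2=v$;
- the outcome $\pm a>0$ by $w^2=\pm a$ and $ww'=1$. ∎

We use standard facts about semialgebraic sets; see Bochnak, Coste and Roy [1998]. Infima and pointwise limits of semialgebraic families are semialgebraic. A point can be chosen semialgebraically from each member of a semialgebraic family of nonempty sets. A semialgebraic function on an open set satisfies a polynomial equation and is analytic off a proper algebraic subset. A bounded semialgebraic function of one variable has one-sided limits.

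We also need Puiseux's theorem with parameters (compare Pawłucki [1984]). We include a proof of the form used here.

**Lemma(2.4):** Let $U$ be an open semialgebraic set and let $f$ be semialgebraic on $U\times(0,\varepsilon_0)$. Suppose that $\lim_{\varepsilon\to0}f(x,\varepsilon)$ is finite for every $x\in U$. Then for each $x_0$ in a dense open subset of $U$ there is an integer $a\ge1$ such that $f(x,s^a)$, $s>0$, extends analytically to a neighborhood of $(x_0,0)$.

Proof: Let $\Phi(x,\varepsilon,z)$ be a nonzero squarefree polynomial vanishing on the graph of $f$. Let $\Lambda(x,\varepsilon)$ be the product of its leading coefficient in $z$, its discriminant in $z$, and a nonzero polynomial vanishing at all discontinuities of $f$. Write $\Lambda=\varepsilon^b\Lambda_1$ with $\Lambda_1(\cdot,0)\not\equiv0$.

Suppose $\Lambda_1(x_0,0)\ne0$, and choose a small complex polydisc $V\times\{|\varepsilon|<r\}$ about $(x_0,0)$ on which $\Lambda_1\neq0$. Over $V\times\{0<|\varepsilon|<r\}$ the roots of $\Phi$ form a finite unramified covering. The base has fundamental group $\mathbb Z$, so the roots become single valued and holomorphic after a substitution $\varepsilon=s^a$. By continuity, $f(x,s^a)$ equals one of them for real $x$ and $s>0$.

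The leading coefficient of $\Phi$ is a power of $\varepsilon$ times a function without zeros on the polydisc. Hence the Laurent series of this root in $s$ has finitely many negative powers. Their coefficients are holomorphic in $x$. They vanish for real $x$ because the limit is finite, and so they vanish identically. ∎

Fix positive integers $k$ and $m$. Let $p=(P_1,Q_1,\dots,P_k,Q_k)$ and $C=(C_1,\dots,C_k)$ be lists of real $m\times m$ matrices, and put
$$F(p)=(P_1Q_1,\dots,P_kQ_k).$$
The norm of a list is the Euclidean norm of all its entries. The main lemma says that a set with a short description cannot contain the graph of $F$ and also exclude all small errors of high rank.

**Lemma(2.5):** Let $S_\varepsilon$, $0<\varepsilon<\varepsilon_0$, be a semialgebraic family of sets of pairs $(p,C)$, each having a description with $L$ products. Suppose that there is an open ball $U$ such that, for all $p\in U$:

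(a) $(p,F(p))\in S_\varepsilon$ for all $\varepsilon$;

(b) if $\varepsilon_j\to0$, $E^{(j)}\to E$ and $(p,F(p)+\varepsilon_j^2E^{(j)})\in S_{\varepsilon_j}$, then $\sum_{i=1}^k\operatorname{rank}E_i\le km/2$.

Then $L\ge\frac14k(m/8)^\omega$.

Proof: This is given in Appendix A. ∎

It is classical that a matrix product can be placed inside the inverse of a block triangular matrix. We place $k$ products in series, in such a way that their errors cannot cancel.

**Lemma(2.6):** Let $0<\theta\le1$, $\theta n\ge80$ and $K,\sigma_0>0$. Suppose that an algorithm returns $\hat\sigma$ with
$$\sigma(T)/K\le\hat\sigma\le K\sigma(T)^\theta \tag{2.7}$$
for every lower triangular $T$ of order $n$ with $\|T\|=1$ and $0<\sigma(T)\le\sigma_0$. Then its cost $\ell$ satisfies $\ell+1\ge\theta^{\omega-1}(n/608)^\omega$.

Proof: Put $k=\lceil8/\theta\rceil$ and $m=\lfloor(n-1)/(4k+2)\rfloor$. Since $4k+2\le38/\theta$, we have $m\ge\theta n/76$. Given $(p,C)$ and $0<\varepsilon<1$, let $\tau=\varepsilon^{-4}$ and
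$$
\hat P_i=\begin{pmatrix}P_i&0\\0&-Q_i^T\end{pmatrix},\qquad
\hat Q_i=\begin{pmatrix}0&Q_i\\P_i^T&0\end{pmatrix},\qquad
\hat C_i=\begin{pmatrix}0&C_i\\-C_i^T&0\end{pmatrix}.
$$
Consider the following equations in the unknowns $x_0,h_1,x_1,\dots,h_k,x_k\in R^{2m}$, with right sides $a_i,b_i$:
$$
x_0=b_0,\qquad h_i-\hat Q_ix_{i-1}=a_i,\qquad x_i-(I+\tau\hat C_i)x_{i-1}+\tau\hat P_ih_i=b_i .
$$
Their matrix $\hat T$ is unit lower triangular of order $(4k+2)m<n$. Eliminating $h_i$ gives
$$
x_i=G_ix_{i-1}-\tau\hat P_ia_i+b_i,\qquad
G_i=\begin{pmatrix}I&\tau(C_i-P_iQ_i)\\-\tau(C_i-P_iQ_i)^T&I\end{pmatrix}. \tag{2.8}
$$
In particular, $G_k\cdots G_1$ is a block of $\hat T^{-1}$.

Below, $c_1,c_2,c_3$ are positive constants independent of $\varepsilon$ and of $(p,C)$ in the region $\|p\|<1$, $\|C\|\le1$. In this region $\|F(p)\|\le1/2$ and $1\le\|\hat T\|\le c_1\tau$. Define the matrix of order $n$
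$$T(p,C,\varepsilon)=\operatorname{diag}\big(\hat T/(c_1\tau),\,I\big).$$
For fixed $\varepsilon$ it is affine in $(p,C)$. In the region it has norm one and
$$\sigma(T)=\frac1{c_1\tau\|\hat T^{-1}\|}\le\frac1{c_1\tau}.$$
Hence (2.7) applies throughout the region once $\varepsilon$ is small.

If $C=F(p)$, then every $G_i=I$, and (2.8) shows that $\|\hat T^{-1}\|=O(\tau)$. Thus $\sigma(T)\ge c_2\varepsilon^8$, and every accepted run returns
$$\hat\sigma\ge c_2\varepsilon^8/K. \tag{2.9}$$

Number the accepting paths. The least number of a path that accepts $T(p,F(p),\varepsilon)$ is a bounded, integer valued, semialgebraic function of $(p,\varepsilon)$. By Lemma(2.4) it is constant on some $U\times(0,\varepsilon_0)$, where $U$ is a ball in $\{\|p\|<1\}$. Fix this path.

Let $S_\varepsilon$ be the set of all $(p,C)$ for which some run on $T(p,C,\varepsilon)$ follows this path and satisfies (2.9). By Lemma(2.3), with one more square for (2.9), it has a description with $2\ell+1$ products. Condition (a) of Lemma(2.5) holds by construction.

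To check (b), take a sequence as in that condition. For large $j$ its members lie in the region. Then (2.7) and (2.9) give $\sigma(T)\ge c_3\varepsilon_j^{8/\theta}\ge c_3\varepsilon_j^k$, and therefore
$$
\prod_{i=1}^k\det G_i\le\|G_k\cdots G_1\|^{2m}\le\sigma(T)^{-2m}=O(\varepsilon_j^{-2km}).
$$
On the other hand,
$$\det G_i=\det\big(I+\varepsilon_j^{-4}E_i^{(j)T}E_i^{(j)}\big).$$
If $r=\sum_i\operatorname{rank}E_i$, then $r$ singular values of the matrices $E_i^{(j)}$ stay away from zero. The others contribute factors that are at least one. So the product of the determinants is at least a positive multiple of $\varepsilon_j^{-4r}$, and $r\le km/2$.

Lemma(2.5) now gives $2\ell+1\ge\frac14k(m/8)^\omega\ge(2/\theta)(\theta n/608)^\omega$. ∎

**Proof of the lower bound in Theorem(1.4):** An accepted run on $T=I$ must use every subdiagonal entry. Otherwise that entry could be made arbitrarily large without changing the output. Hence the cost is at least $n^2/9$. If $\theta n<80$, then $\theta^{\omega-1}n^\omega=O(n)$ and we are done. If $\theta n\ge80$, apply Lemma(2.6) to $\hat\sigma=1/\hat\kappa$ and combine the two bounds. ∎

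Irrational inputs are not the source of the difficulty. For a deterministic algorithm without square roots, it is enough that Definition(1.3) hold for rational $T$. To see this, replace $T$ in the proof by $T+\varepsilon^{k+1}R$, with $R$ in the open unit ball of lower triangular matrices. Treat $R$ as a further parameter when choosing the path, and then fix it.

The inputs that follow the chosen path now have an interior point. Every quantity found to be zero on the path therefore vanishes identically, and these inputs form an open set on which the output is continuous. The guarantee extends from the rational points to all nonsingular matrices in this set. Finally, the perturbation changes $\|T\|$ and $\sigma(T)$ by at most $\varepsilon^{k+1}$, which affects only the constants in the proof.

**Proof of Theorem(1.6)(i):** Let $T$ be nonsingular and lower triangular of order $t$, with $\|T\|=1$. Split the $n=2t$ variables as $(x,y)$, and take
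$$
B+\alpha I=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad A=\begin{pmatrix}T\\2I\end{pmatrix}.
$$
Denote the $t$ additional variables of the extended system by $r$. In the order $(x,r,y)$,
$$
X=\begin{pmatrix}0&T&0\\T^T&-\mu I&2I\\0&2I&I\end{pmatrix}=MDM^T,\quad
M=\begin{pmatrix}T&0&0\\0&I&0\\2I&0&I\end{pmatrix},\quad
D=\begin{pmatrix}0&I&0\\I&-\mu I&0\\0&0&I\end{pmatrix}. \tag{2.10}
$$
In the order $x_1,r_1,\dots,x_t,r_t,y$, the matrix $M$ is lower triangular and $D$ has blocks of order at most two. Also $\|M\|\le3$, $\|D\|\le2$ and $\sigma(A)\ge2$. All entries in (2.10) are constants or entries of $T$.

The quadratic form of $H_\alpha$ is
$$f(x,y)=\|y\|^2+\frac1\mu\|T^Tx+2y\|^2 .$$
Taking $y=-T^Tx/2$ shows that $\lambda\le\sigma(T)^2/4$. Since $\mu\le1$, we have $\|T^Tx\|^2\le5f$ and $\|y\|^2\le f$, so $\lambda\ge\sigma(T)^2/6$. The data are therefore $3$-admissible.

Run the estimator, and let $\hat\sigma$ be the square root of the Rayleigh quotient of its output. This takes $O(n^2)$ further operations. When $\sigma(T)^2\le4\lambda_0$,
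$$\sigma(T)/\sqrt6\le\hat\sigma\le\sqrt K\,\sigma(T)^\theta .$$
If $\theta t\ge80$, Lemma(2.6) gives the result. Otherwise it is trivial for suitable $c$ and $c'$. ∎

Up to diagonal scaling, (2.10) is the factorization chosen by the pivoting rule of Bunch and Kaufman [1977], when the variables are listed as $x_1,y_1,\dots,x_t,y_t,r$ and elimination starts at the first column. At stage $j$ the column of $x_j$ has a zero diagonal entry and one nonzero entry, in row $r_j$. The column of $r_j$ has diagonal entry $-\mu$ and an off-diagonal entry equal to $2$. The rule therefore interchanges $y_j$ with $r_j$ and takes a $2\times2$ pivot, which leaves the remaining entries unchanged.

## III. The algorithm.

The hard matrices of Section 2 consist of about $1/\theta$ stages, each of order about $\theta n$. This suggests inverting diagonal blocks of that order. Fix $\omega'>\omega$. By recursive halving, a triangular matrix of order $b$ can be inverted in $O(b^{\omega'})$ operations.

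**Algorithm(3.1):** Let $T$ be nonsingular and lower triangular of order $N$, and let $1\le k\le N$.

1) Partition $T$ so that it has $k$ diagonal blocks of order at most $\lceil N/k\rceil$. Let $T_0$ be its block diagonal part.
2) Compute $T_0^{-1}$, and find the index $j$ of its longest column.
3) Solve $Ty=e_j$.

The cost is $O(N^2+k(N/k)^{\omega'})$.

**Lemma(3.2):** The vector $y$ satisfies $\|T\|\|y\|\le\kappa(T)\le(4\sqrt N\|T\|\|y\|)^k$.

Proof: The first inequality is clear. The diagonal blocks of $T^{-1}$ are those of $T_0^{-1}$, so $\|T_0^{-1}\|\le\sqrt N\|y\|$. Put $T_1=T-T_0$. Then $\|T_1\|\le2\|T\|$ and
$$T^{-1}=\sum_{i=0}^{k-1}(-T_0^{-1}T_1)^iT_0^{-1}.$$
With $a=2\sqrt N\|T\|\|y\|\ge1$, this gives $\kappa(T)\le ka^k\le(2a)^k$. ∎

Taking $N=n$, $k=\min(n,\lfloor1/\theta\rfloor)$ and $\hat\kappa=\|T\|_F\|y\|$ completes the proof of Theorem(1.4).

For the extended matrix we first find an approximate null vector of $X$. Its first $n$ components need not have a small Rayleigh quotient, because an error in them can be magnified by $1/\mu$. One further solve corrects this.

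**Algorithm(3.3):** Let (1.2) be given, with $M=\Pi T$ for a permutation $\Pi$. Let $N=n+t$ and $1\le k\le N$.

1) Apply Algorithm(3.1) to $T$, and put $b_1=\Pi e_j$.
2) Find the index $l$ of the longest column of $D^{-1}$, and put $b_2=Me_l$.
3) Choose $b\in\{b_1,b_2\}$ to maximize $\|X^{-1}b\|/\|b\|$. Write $X^{-1}b/\|X^{-1}b\|=(v_1,v_2)$ with $v_1\in R^n$.
4) Solve $X\begin{pmatrix}z\\r\end{pmatrix}=\begin{pmatrix}v_1\\0\end{pmatrix}$ and return $z$.

**Lemma(3.4):** If the data are $\beta$-admissible and $32\beta^8\sqrt N\lambda^{1/(2k+1)}\le1$, then $z\ne0$ and
$$z^TH_\alpha z/z^Tz\le64\beta^{11}\sqrt N\,\lambda^{1/(2k+1)}.$$

Proof: Let $\gamma$ be the larger of $\|T^{-1}e_j\|$ and $\|D^{-1}e_l\|$. Lemma(3.2) gives $\|T^{-1}\|\le(4\beta\sqrt N\gamma)^k$, and $\|D^{-1}\|\le\sqrt2\gamma$. The leading block of $X^{-1}$ is $H_\alpha^{-1}$, so
$$1/\lambda\le\|X^{-1}\|\le(4\beta\sqrt N\gamma)^{2k+1}.$$
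Write $X(v_1,v_2)=(u_1,u_2)$, and let $\eta$ be the norm of this vector. From $T^{-1}e_j=DM^TX^{-1}b_1$ and $D^{-1}e_l=M^TX^{-1}b_2$ we obtain
$$\eta\le\beta^2/\gamma\le4\beta^3\sqrt N\lambda^{1/(2k+1)}\le1/(8\beta^5). \tag{3.5}$$

We have $(B+\alpha I)v_1+Av_2=u_1$ and $\|B+\alpha I\|\le\beta^3$. Hence $\|v_2\|\le\beta\eta+\beta^4\|v_1\|$. Since $(v_1,v_2)$ is a unit vector, $\|v_1\|\ge1/(4\beta^4)$.

Put $w=A(A^TA)^{-1}u_2$, so that $\|w\|\le\beta\eta\le\|v_1\|/2$. Then $A^T(v_1-w)=\mu v_2$, and
$$H_\alpha(v_1-w)=u_1-(B+\alpha I)w$$
has norm at most $2\beta^4\eta$. Because $H_\alpha z=v_1$,
$$\tfrac12\|v_1\|^2\le(v_1-w)^Tv_1=\big(H_\alpha(v_1-w)\big)^Tz\le2\beta^4\eta\|z\|.$$
The Rayleigh quotient of $z$ is thus at most $\|v_1\|/\|z\|\le16\beta^8\eta$. Now use (3.5). ∎

For $\theta\le1/3$, Theorem(1.6)(ii) follows on taking $k=\min(N,\lfloor(1/\theta-1)/2\rfloor)$. For $\theta>1/3$, form $X^{-1}$ from its factors and let $z$ be the longest column of its leading block. The Rayleigh quotient of this column is at most $1/\|z\|\le\sqrt n\,\lambda$.

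## IV. Verification results.

We now prove Theorem(1.7).

Suppose that an algorithm of cost $\ell$ verifies $PQ=C$ for matrices of order $m$. For each accepting path, the pairs $(P,Q)$ for which $(P,Q,PQ)$ can be accepted along that path form a semialgebraic set. These finitely many sets cover all pairs, so one of them contains a ball $U$.

Let $S_\varepsilon$, for every $\varepsilon$, be the set of triples that can be accepted along the corresponding path. Lemma(2.5) applies with $k=1$, since only $E=0$ can occur in (b). Hence
$$\ell\ge\tfrac18(m/8)^\omega. \tag{4.1}$$
The same argument applies to a zero product, by the affine substitution
$$
\begin{pmatrix}P&-I\\0&0\end{pmatrix}\begin{pmatrix}Q&0\\C&0\end{pmatrix}
=\begin{pmatrix}PQ-C&0\\0&0\end{pmatrix}
$$
with $m=\lfloor n/2\rfloor$, padded with zeros if necessary. This proves (i).

For (ii), take $g=0$, $\Delta=1$ and $s=0$. This step is optimal exactly when $H$ is positive semidefinite. Given $P,Q,C$ of order $m=\lfloor n/3\rfloor$, add symmetric matrices $Z_1,Z_2$ to the certificate and form
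$$
W=\begin{pmatrix}P^T&Q\end{pmatrix},\qquad
Z=\begin{pmatrix}Z_1&C\\C^T&Z_2\end{pmatrix},\qquad
H=\begin{pmatrix}I&W\\W^T&Z\end{pmatrix}.
$$
Pad $H$ with an identity block to order $n$. Accept if the step is verified and $\operatorname{tr}Z=\|W\|_F^2$. The second test costs $O(n^2)$ operations.

The two tests say that $Z-W^TW$ is positive semidefinite with zero trace, that is, $Z=W^TW$. Suitable $Z_1,Z_2$ exist exactly when $C=PQ$. Now (4.1) proves (ii). ∎

## Concluding Remarks

For a deterministic condition estimator of cost $O(n^2)$, the exponent $\theta$ can be at most of order $n^{-(\omega-2)/(\omega-1)}$. Algorithm(3.1) attains this order with $\omega'$ in place of $\omega$. With ordinary matrix multiplication, Algorithms (3.1) and (3.3) reach exponents of order $n^{-1/2}$ at quadratic cost. Unless $\omega=2$, no deterministic $O(n^2)$ replacement for the estimator of Coleman and Hempel can achieve, on all admissible data, a rate $\lambda^\theta$ with $\theta$ independent of $n$.

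The lower bounds concern algorithms whose operation count is bounded in terms of $n$ alone. The matrices that defeat a cheap estimator may be extremely ill conditioned, and we have not shown that they fit a given floating point format.

One natural setting remains open. Suppose that an estimator receives a positive definite matrix explicitly, together with its Cholesky factor. Our reduction does not apply, because forming $TT^T$ is itself a matrix product. It is the extended form (1.2) that allows the matrix and its factors in (2.10) to be written down without arithmetic.

## Appendix A

We prove Lemma(2.5), which states that a family $S_\varepsilon$ satisfying (a) and (b) requires $L\ge\frac14k(m/8)^\omega$ products. The proof has four parts.

I. A bound on the border rank of a third derivative passes to semialgebraic limits.

II. If a quadratic is minimized subject to $L$ product constraints, then the third derivative of the optimal value has border rank at most $4L$.

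III. A rescaled distance to $S_\varepsilon$ has a limit whose third derivative contains the $k$ matrix products, tested against a large subspace.

IV. These partial products still have border rank at least $k(m/8)^\omega$.

The *rank* of a trilinear form over the complex numbers is the least number of terms $a(x)b(y)c(z)$, with $a,b,c$ linear, that sum to it. Its *border rank* $\underline R$ is the least $r$ such that it is a limit of forms of rank at most $r$. Real forms are regarded as complex ones.

We use the following facts; see Bürgisser, Clausen and Shokrollahi [1997]. The forms with $\underline R\le r$ make up a closed algebraic set. Border rank does not increase under linear substitutions in the three arguments. The exponent $\omega$ is the same over the real and complex numbers. Finally, by the asymptotic sum inequality of Schönhage [1981], if $Y_i,P_i,Q_i$ are independent matrices of order $s_i$, then
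$$
\underline R\Big(\sum_i\operatorname{tr}(Y_i^TP_iQ_i)\Big)\ge\sum_is_i^\omega. \tag{A.1}
$$

**Part I.** Let $\mathcal F_r$ be the class of semialgebraic functions $f$ on open sets such that $\underline R(\nabla^3f(x))\le r$ at every point near which $f$ is analytic. The condition $\underline R\le r$ is closed, so it suffices to check it on a dense set of such points.

Suppose that $f(x,\varepsilon)$ is semialgebraic, that each $f(\cdot,\varepsilon)$ lies in $\mathcal F_r$, and that the pointwise limit $f_0$ as $\varepsilon\to0$ is finite. By Lemma(2.4), at a dense set of points the third derivatives of $f(\cdot,\varepsilon)$ converge to that of $f_0$. Hence $f_0\in\mathcal F_r$.

**Part II.** The next lemma makes no assumption on the constraint gradients. Its proof combines the Taylor truncation of Strassen [1973] with the principle known in perturbation theory as Wigner's $2n+1$ rule.

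**Lemma(A.2):** Let $\varphi(x,w)\ge0$ be a polynomial of degree at most two. Let $c(x,w)=0$ consist of affine equations and at most $L$ equations $a_1a_2-a_3=0$ with affine $a_i$. Suppose that this system has a solution $w$ for every $x$ in an open semialgebraic set. Then, on that set,
$$v(x)=\inf\{\varphi(x,w):c(x,w)=0\}$$
belongs to $\mathcal F_{4L}$.

Proof: For $\mu,\nu>0$, consider the penalty function
$$\Psi(x,w)=\varphi(x,w)+\nu\|w\|^2+\frac1{2\mu}c(x,w)^Tc(x,w),$$
and let $v_{\mu,\nu}(x)=\min_w\Psi(x,w)$. The minimum is attained. Choose a minimizer $w(x)$ semialgebraically. It is analytic near each point $x_0$ of a dense set.

Let $\bar w(x)$ be the first order Taylor polynomial of $w(x)$ at such a point. Since $\nabla_w\Psi(x,w(x))=0$,
$$\Psi(x,\bar w(x))-v_{\mu,\nu}(x)=O(\|\bar w(x)-w(x)\|^2)=O(\|x-x_0\|^4).$$
Thus $v_{\mu,\nu}$ has the same third derivative at $x_0$ as the polynomial $\Psi(x,\bar w(x))$.

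Only the product constraints contribute to this derivative. With $h=x-x_0$, each of them has the form $c_0+l_0(h)+l_1(h)l_2(h)$, where the $l_i$ are linear. The cubic part of its square is $2l_0l_1l_2$. The identity
$$24\,l_0l_1l_2=\sum_{e_1,e_2=\pm1}e_1e_2\,(l_0+e_1l_1+e_2l_2)^3$$
shows that its third derivative has rank at most four. Hence $v_{\mu,\nu}\in\mathcal F_{4L}$.

Fix $x$ and $\nu$, and let $\mu\to0$. Comparison with a feasible point shows that the minimizers stay bounded and that their limit points are feasible. Therefore
$$v_{\mu,\nu}(x)\to\min\{\varphi(x,w)+\nu\|w\|^2:c(x,w)=0\}.$$
As $\nu\to0$, this minimum decreases to $v(x)$. Two applications of Part I finish the proof. ∎

**Part III.** For $p\in U$ and a list $Y$ of $k$ matrices, define
$$
d(p,Y,\varepsilon)=\inf\big\{\|E-Y\|^2:(p,F(p)+\varepsilon^2E)\in S_\varepsilon\big\}.
$$
This function is semialgebraic, and $0\le d\le\|Y\|^2$ by (a). It therefore has a finite limit $d_0(p,Y)$ as $\varepsilon\to0$. By Lemma(2.4), we can choose $(p_0,Y_0)$ and $a$ so that $d(p,Y,s^a)$ extends analytically near $(p_0,Y_0,0)$. Put $u(Y)=d_0(p_0,Y)$. We first show that
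$$\operatorname{rank}\nabla^2u(Y_0)\ge km^2/4. \tag{A.3}$$

Let $\mathcal Z$ be the set of all limits $E$ that occur in (b) for $p=p_0$. Passing to the limit gives $u(Y)\le\|E-Y\|^2$ for all $Y$ and all $E\in\mathcal Z$. For a given $Y$, near minimizers in the definition of $d$ are bounded, so equality holds for some $E\in\mathcal Z$. For $Y$ near $Y_0$ it follows that $\nabla u(Y)=2(Y-E)$ for this $E$.

By (b), the analytic map $\pi(Y)=Y-\frac12\nabla u(Y)$ therefore takes its values in
$$\mathcal R=\Big\{E:\sum_i\operatorname{rank}E_i\le km/2\Big\}.$$
The part of $\mathcal R$ with ranks $r_1,\dots,r_k$ has codimension $\sum_i(m-r_i)^2$, which is at least $km^2/4$ by the Cauchy–Schwarz inequality. The rank of the Jacobian of $\pi$ cannot exceed $\dim\mathcal R$, so its null space has dimension at least $km^2/4$. On that null space $\nabla^2u=2I$. This proves (A.3).

Now rescale about $p_0$. For $q=(P_1,Q_1,\dots,P_k,Q_k)$ near zero, put
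$$v_\varepsilon(q,Y)=d\big(p_0+\varepsilon q,\;Y-F(q),\;\varepsilon\big).$$
Since $F(p_0+\varepsilon q)=F(p_0)+\varepsilon F'(p_0)q+\varepsilon^2F(q)$, the terms $F(q)$ cancel, and
$$
v_\varepsilon(q,Y)=\inf\Big\{\big\|\varepsilon^{-2}\big(C-F(p_0)-\varepsilon F'(p_0)q\big)-Y\big\|^2:\ (p_0+\varepsilon q,C)\in S_\varepsilon\Big\}. \tag{A.4}
$$
For fixed $\varepsilon$, the objective in (A.4) is a nonnegative quadratic in $(q,Y,C)$. The constraint has a description with $L$ products, and it is feasible by (a). Lemma(A.2) gives $v_\varepsilon\in\mathcal F_{4L}$.

With $\varepsilon=s^a$, the function $v_\varepsilon(q,Y)$ is analytic in $(q,Y,s)$ near $(0,Y_0,0)$. Its value at $s=0$ is
$$v_0(q,Y)=u(Y-F(q)).$$
Letting $s\to0$ gives $\underline R(\nabla^3v_0(0,Y_0))\le4L$.

Restrict the three arguments of this derivative to the $P$, $Q$ and $Y$ variables respectively. Because $F$ is bilinear in $P$ and $Q$, the result is
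$$-\big\langle\nabla^2u(Y_0)Y,\ (P_1Q_1,\dots,P_kQ_k)\big\rangle.$$
For a subspace $\mathcal N$ of lists, let $\Gamma_{\mathcal N}$ denote the form $\sum_i\operatorname{tr}(Y_i^TP_iQ_i)$ with $Y$ restricted to $\mathcal N$. Taking for $\mathcal N$ the complexified range of $\nabla^2u(Y_0)$, we have shown that
$$\dim\mathcal N\ge km^2/4,\qquad\underline R(\Gamma_{\mathcal N})\le4L. \tag{A.5}$$

**Part IV.** We replace $\mathcal N$ by a subspace of simple shape, using a device that Landsberg and Michałek [2018] applied to border rank.

Among the complex subspaces of the same dimension as $\mathcal N$, those satisfying (A.5) form a nonempty closed algebraic subset of the Grassmannian. This subset is invariant under the maps $Y_i\mapsto V_iY_iW_i$ with $V_i,W_i$ invertible, since such a map can be absorbed into $P_i$ and $Q_i$.

Restrict to upper triangular $V_i$ and lower triangular $W_i$. These form a connected solvable linear algebraic group. Such a group has a fixed point on any nonempty projective variety on which it acts (Borel [1991], Theorem 10.4). So we may assume that $\mathcal N$ is invariant under this group.

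The diagonal matrices in the group act on the $km^2$ coordinates through distinct characters. Hence $\mathcal N$ is a coordinate subspace. Invariance under the triangular matrices then shows that, in each block, its set of positions is closed under moving up and moving left.

Let $s_i$ be the order of the largest leading square among the positions in block $i$. Every position in that block lies in one of the first $s_i$ rows or columns, so there are at most $2ms_i$ of them. By (A.5), $\sum_is_i\ge km/8$.

Restrict $Y_i$, $P_i$ and $Q_i$ to their leading blocks of order $s_i$. By (A.1) and convexity,
$$4L\ge\sum_{i=1}^ks_i^\omega\ge k(m/8)^\omega .$$
This proves Lemma(2.5). ∎
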